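# On Closed Forms for the Distribution of the Gaussian Information Density: A Classification in Terms of Univariate Hypergeometric Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For jointly Gaussian vectors, the probability density function (PDF) and cumulative distribution function (CDF) of the information density are known as infinite series. We determine when a finite formula exists. A closed form may combine elementary, algebraic and univariate generalized hypergeometric functions, including Meijer $G$-functions, using arbitrary constants, composition and inversion. We prove that the PDF, the CDF and the quantile function have such a form if and only if the positive canonical correlations are all equal or all have even multiplicity. In every other case we find the least order of an algebraic differential equation with closed-form coefficients satisfied by the PDF, and likewise for the CDF. We also classify the central Gaussian quadratic forms with a closed-form PDF or CDF. As a consequence, the Marcum function $Q_1(at,bt)$ with $a,b>0$ has a closed form in $t$ only for $a=b$.

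## I. Introduction and Main Results

Consider jointly Gaussian real random vectors $\xi$ and $\eta$ with nonsingular joint covariance matrix. Their information density
$$
\mathrm i(\xi;\eta)=\log\frac{\mathrm d\mathrm P_{\xi\eta}}{\mathrm d(\mathrm P_\xi\otimes\mathrm P_\eta)}(\xi,\eta)
$$
has mean $I(\xi;\eta)$, and its distribution enters the finite blocklength bounds of channel coding [3]. Let $1>\varrho_1\ge\dots\ge\varrho_r>0$, with $r\ge1$, be the positive canonical correlations. By Pinsker [2, Ch. 9.6], $\mathrm i(\xi;\eta)-I(\xi;\eta)$ is distributed as
$$
\frac12\sum_{i=1}^r\varrho_i\big(\tilde\xi_i^2-\tilde\eta_i^2\big)\tag{1}
$$
with independent standard Gaussian $\tilde\xi_i,\tilde\eta_i$. We write $f$ and $F$ for the PDF and CDF of (1).

Huffmann and Mittelbach [1] expanded $f$ and $F$ in series of Bessel and Struve functions. These collapse to one term when all $\varrho_i$ are equal. We ask for which other canonical correlations the series can be summed. The answer depends on two numbers:

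- $d$, the number of distinct values among $\varrho_1,\dots,\varrho_r$;
- $m$, the number of these values that have odd multiplicity.

To state it we need a notion of closed form. A *hypergeometric function* is a local holomorphic solution $h$ of
$$
P(\delta)h=z\,Q(\delta)h,\qquad \delta=z\frac{\mathrm d}{\mathrm dz},\tag{2}
$$
where $P$ and $Q$ are nonzero complex polynomials, not both constant. Examples are $e^z$, $\log z$, $z^a$, every convergent ${}_pF_q$, and every Meijer $G$-function.

**Definition (Closed form).** A function $g$ has a *closed form* on a disc $U\subset\mathbb C$ if there are holomorphic functions $u_1=g,u_2,\dots,u_N$ on $U$, hypergeometric functions $h_1,\dots,h_N$, and complex polynomials $R_1,\dots,R_N$ such that
$$
R_l\big(x,u_1,\dots,u_N,h_1(u_1),\dots,h_N(u_N)\big)=0,\qquad l=1,\dots,N,\tag{3}
$$
and the Jacobian determinant of this system with respect to $u_1,\dots,u_N$ is not identically zero on $U$.

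Every finite expression built from constants, arithmetic operations, roots of polynomials and hypergeometric functions gives a triangular system (3). Bessel, Struve, error and incomplete gamma functions are therefore included.

Up to shrinking the disc, closed forms are stable under composition. They are stable under inversion, since one may treat $x$ as an unknown and add the equation $u_1=t$. They are also stable under differentiation, since $\delta h$ solves (2) with $P,Q$ replaced by $(\delta-1)P$ and $(\delta+1)Q$. Multivariate hypergeometric functions and general Fox $H$-functions are not among the permitted building blocks.

Below, "no closed form" means that there is none near any point, however the constants depend on the parameters. Where we assert a closed form, the proof gives a formula valid on a whole half-line.

### A. Main theorems

**Theorem 1 (Closed forms for the information density).** *If $d=1$ or $m=0$, then $f$ and $F$ have closed forms on either side of $0$, and $F^{-1}$ has one on either side of $1/2$. Otherwise none of these three functions has a closed form.*

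The case $d=1$ is [1, Corollary 1]. For $m=0$ the moment generating function is rational and partial fractions apply, as in Box [4]. The new assertion is that there is no further case, not even for isolated values of the $\varrho_i$.

The next theorem measures how far the remaining cases are from closed form. Let $\operatorname{ord}g$ be the least $\ell$ such that, on some disc, $g,g',\dots,g^{(\ell)}$ satisfy a nontrivial polynomial equation with closed-form coefficients.

**Theorem 2 (Least order of a differential equation).**

*(i) If $m=1$, then $\operatorname{ord}f=\operatorname{ord}F=2d-2$. Both functions can be obtained from closed forms by integrations and arithmetic operations.*

*(ii) If $m\ge2$, then $\operatorname{ord}f=2d$ and $\operatorname{ord}F=2d+1$.*

*(iii) Let $m\ge2$. Start from the differential field generated over $\mathbb C(x)$ by finitely many closed forms. Finitely many times, adjoin an element algebraic over the current field, or the solutions of a homogeneous linear differential equation of order less than $2m$ over it. The resulting field of meromorphic functions contains neither $f$ nor $F$.*

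Integration is among the steps allowed in (iii), since a primitive solves a homogeneous equation of order two.

The proofs apply to every central Gaussian quadratic form. Such a form is distributed as
$$
\zeta=\sum_{i=1}^n\frac{\zeta_i}{2b_i},\tag{4}
$$
where $b_1<\dots<b_n$ are nonzero real numbers and the $\zeta_i$ are independent $\chi^2$ variables with $\mu_i\ge1$ degrees of freedom.

**Theorem 3 (Closed forms for central quadratic forms).** *The PDF of $\zeta$ has a closed form on both half-lines if and only if one of the following holds:*

*(a) at most one $\mu_i$ is odd;*

*(b) $n=2$;*

*(c) $n=3$, $b_1+b_3=2b_2$, and $\mu_1$ and $\mu_3$ are odd.*

*The CDF has a closed form on both half-lines if and only if (a) holds, or $n=2$ and $b_1=-b_2$. When the respective condition fails, there is no closed form anywhere on a half-line that contains some $b_i$ with odd $\mu_i$.*

Series for (4), and the case $n=2$, are classical [5]. The literature records that no general closed expression is known; see, e.g., Bausch [6]. We know of no earlier proof that none exists.

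The closest impossibility result is due to Fresán and Jossen [7], who constructed an $E$-function that is transcendental over the hypergeometric $E$-functions. We take from them the idea of comparing the positions of singularities through a simple factor of a differential Galois group. Their criterion concerns third-order equations and monomial arguments. It gives no obstruction when the singularities are collinear, which is always so for (4). Fresán, Lam and Qin [8] treat Fuchsian equations and algebraic arguments. Our problem requires irregular equations of every order, reducible equations, and transcendental arguments.

For transcendental arguments we adapt the method of Ax [9], using the connection forms of Blázquez-Sanz, Casale, Freitag and Nagloo [10]. The argument for Theorem 2(iii) follows Singer [11].

### B. Special cases

(i) *Small rank.* For $r=2$ a closed form exists only if $\varrho_1=\varrho_2$; otherwise $\operatorname{ord}f=4$. For $r=3$ with exactly two equal correlations, $\operatorname{ord}f=2$.

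(ii) *Distinct correlations.* If all $r\ge2$ correlations are distinct, as in the Brownian motion example of [1, Sec. V], then $\operatorname{ord}f=2r$.

(iii) *Three squares.* Take $\mu_1=\mu_2=\mu_3=1$ in (4). For $(b_1,b_2,b_3)=(1,2,3)$ the PDF is
$$
\sqrt{24x/\pi}\;e^{-2x}\,{}_1F_2\big(\tfrac12;\tfrac34,\tfrac54;x^2/4\big),\qquad x>0.
$$
For $(1,2,4)$ it has no closed form.

**Corollary 1 (Marcum function).** *For $a,b>0$, the function $t\mapsto Q_1(at,bt)$ has a closed form if and only if $a=b$.*

Section II derives a closed-form criterion for a class of contour integrals. Section III deduces the main results, and Section IV summarizes them.

## II. Preliminaries

We write $\partial=\mathrm d/\mathrm dx$ and $\jmath=\sqrt{-1}$. For basic Picard–Vessiot theory see [12, Ch. 1]. All Lie algebra modules are finite-dimensional and complex.

### A. Loop Integrals and Their Differential Equation

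Fix real *nodes* $b_1<\dots<b_n$, where zero is now allowed, and positive integers $\mu_i$. Put
$$
\varphi(s)=C\prod_{i=1}^n(s-b_i)^{-\mu_i/2},\qquad C\ne0.
$$
Call $b_i$ *odd* or *even* according to the parity of $\mu_i$, and let $k$ be the number of odd nodes. Call the configuration *exceptional* if it satisfies (a), (b) or (c) of Theorem 3.

Choose a branch of $\varphi$ on the plane cut along the rays $b_i+e^{\jmath\pi/4}[0,\infty)$. Let $\Gamma_i$ be a positively oriented loop around the $i$-th cut, and define
$$
y_i(x)=\int_{\Gamma_i}e^{-sx}\varphi(s)\,\mathrm ds,\qquad -\tfrac{3\pi}4<\arg x<\tfrac\pi4 .
$$
Let $S$ be the span of all $y_i$, and $E$ the span of those with even nodes. For an even node, the residue theorem shows that $y_i$ is a polynomial times $e^{-b_ix}$.

To connect this with (4), let $M(s)=\prod_i(1-s/b_i)^{-\mu_i/2}$ be the moment generating function of $\zeta$. For small $\varepsilon>0$,
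$$
\mathrm P(\zeta>x)=\frac1{2\pi\jmath}\int_{\varepsilon-\jmath\infty}^{\varepsilon+\jmath\infty}e^{-sx}M(s)\frac{\mathrm ds}s ,
$$
and the integral converges absolutely. For $x>0$, bend the path into the rays $\varepsilon+e^{\pm\jmath\pi/4}[0,\infty)$ and contract it onto the cuts to its right. This shows that $\mathrm P(\zeta>x)$ equals
$$
g(x)=-\frac1{2\pi\jmath}\sum_{b_i>0}y_i(x)\tag{5}
$$
for $\varphi=M/s$. By differentiation, the PDF equals (5) for $\varphi=M$. Thus passing from the PDF to the CDF adds an even node at $0$.

**Lemma 1 (Differential equation and monodromy).** *The $y_i$ form a basis of solutions of an operator $\mathcal L\in\mathbb C[x][\partial]$ of order $n$ whose only finite singularity is $0$. On every ray of their sector they have termwise differentiable asymptotic expansions*
$$
y_i(x)\sim e^{-b_ix}x^{\mu_i/2-1}\big(c_{i0}+c_{i1}x^{-1}+\cdots\big),\qquad c_{i0}\ne0.\tag{6}
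$$
*Let $T$ denote analytic continuation once around $0$, and put $v=\sum_iy_i$. Then $Ty_i=y_i$ for even nodes and $Ty_i=y_i\pm2v$ for odd nodes. If $k$ is even, then $Tv=v$.*

*Proof.* Let $p(s)=\prod_i(s-b_i)$. Then $q=(p\varphi)'/\varphi$ is a polynomial of degree less than $n$. Integrating the $s$-derivative of $e^{-sx}p\varphi$ along $\Gamma_i$ gives $\mathcal Ly_i=0$, where $\mathcal L=x\,p(-\partial)-q(-\partial)$.

Watson's lemma for loop integrals [15, Ch. 4] gives (6), with $c_{i0}$ a nonzero multiple of $1/\Gamma(\mu_i/2)$. The exponentials in (6) are distinct, so the $y_i$ are linearly independent.

For the monodromy, note that any two branches of $\varphi$ differ by a sign, and that integrals over bounded paths are entire in $x$. Take $R>\max_i|b_i|$. Let $\tau(x)$ be the integral of $e^{-sx}\varphi(s)$ along $e^{\jmath\pi/4}[R,\infty)$, for either branch. Outside the circle $|s|=R$, both tails of $\Gamma_i$ can be moved onto this ray. At an odd node $\varphi$ changes sign across the cut, so the tails add, and $y_i$ is $\pm2\tau$ plus an entire function.

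To continue $\tau$ once around $0$, one rotates the ray once in the opposite direction. Hence $T\tau-\tau$ is the integral over a path that enters along the ray, follows the circle, and leaves along the ray. This path deforms into a loop around all the cuts, so $T\tau-\tau=\pm v$. If $k$ is even, then $\varphi$ is single-valued outside the circle. The two tails of this path then cancel, and $v$ is entire. $\square$

In particular, the function (5) extends to the right half-plane, and it lies outside $E$ whenever some positive node is odd.

**Lemma 2 (Exceptional configurations).** *If the configuration is exceptional, then every element of $S$ has a closed form.*

*Proof.* A translation of $s$ multiplies the integrals by an exponential. Multiplying $\varphi$ by a polynomial applies a differential operator with constant coefficients to them. Both operations preserve closed forms.

In cases (b) and (c), these operations reduce the problem to
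$$
\varphi=s^{-\beta}(s^\nu-c)^{-\gamma},\qquad \nu\in\{1,2\},\quad c\ne0.
$$
In case (a), only the integral at the odd node, if there is one, needs attention. Partial fractions of the rational factor of $\varphi$ reduce it to integrals of the same type with $\nu=1$.

This $\varphi$ satisfies $s^\nu\big(s\varphi'+(\beta+\nu\gamma)\varphi\big)=c(s\varphi'+\beta\varphi)$. Integration by parts shows that its loop integrals satisfy
$$
(-\partial)^\nu(x\partial+1-\beta-\nu\gamma)\,y=c\,(x\partial+1-\beta)\,y .
$$
After multiplication by $x^\nu$, this is an equation (2) in $z=x^\nu$. $\square$

### B. The Lie Algebra of a Closed Form

Fix a system (3) on a disc $U$ in the right half-plane. Finitely many systems on $U$ can be merged into one, and we shrink $U$ whenever necessary. Substituting $1/z$ for $z$ where needed, we assume $\deg P\ge\deg Q$ in every equation (2).

For each nonconstant $u_l$, take a Wronskian fundamental matrix of the equation for $h_l$, and let $Y_l$ be its value at $u_l$. From now on, indices $l\ge1$ refer to these $u_l$. Put $u_0=x$, and let $Y_0$ be the Wronskian matrix of $y_1,\dots,y_n$. With $\partial_u=(u')^{-1}\partial$, we have
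$$
\partial_{u_l}Y_l=A_l(u_l)Y_l,\qquad l\ge0,
$$
for matrices $A_l$ of rational functions. Define
$$
K_1=\mathbb C(x,u_l,Y_l:l\ge1),\qquad K=K_1(Y_0).
$$
Differentiating (3) shows that $u_l'\in K_1$, so both fields are stable under $\partial$.

Let $\Theta$ be the $K$-vector space of derivations of $K$ over $\mathbb C(x)$, and put
$$
\mathfrak g=\{D\in\Theta:[\partial,D]=0\}.
$$
For nonconstant $u\in K$, set $D_u=D-(Du)\partial_u$. The map $D\mapsto D_u$ is a $K$-linear bijection from $\Theta$ onto the derivations of $K$ over $\mathbb C(u)$, with inverse $\Delta\mapsto\Delta-(\Delta x)\partial$. Finally, define
$$
\sigma_l(D)=Y_l^{-1}D_{u_l}Y_l,\qquad 
\mathfrak k=\{D\in\mathfrak g:\sigma_l(D)=0\text{ for all }l\ge1\}.
$$

**Lemma 3 (Basic properties of $\mathfrak g$).**

*(i) The Lie algebra $\mathfrak g$ is finite-dimensional over $\mathbb C$ and spans $\Theta$ over $K$. Each $\sigma_l$ is a representation of $\mathfrak g$ by constant matrices. The ideal $\mathfrak k$ annihilates $K_1$.*

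*(ii) If $D\in\Theta$ and $\sigma_l(D)$ is constant for all $l$ in some index set, then some element of $\mathfrak g$ has the same images under these $\sigma_l$.*

*(iii) The image $\sigma_l(\mathfrak g)$ is the Lie algebra of the differential Galois group $G_l$ of $\mathbb C(u_l,Y_l)$ over $\mathbb C(u_l)$.*

*Proof.* Suppose that $D\in\Theta$ and $\sigma_l(D)=0$ for all $l\ge1$. Then $D(h_l(u_l))=h_l'(u_l)Du_l$, and this chain rule holds trivially for the constant unknowns. Applying $D$ to (3) and using the Jacobian condition gives $Du_l=0$ for all $l$. Hence $D$ annihilates $K_1$. If also $\sigma_0(D)=0$, then $D=0$. So the $K$-linear map $\sigma=(\sigma_l)_{l\ge0}$ is injective on $\Theta$.

We use the identities
$$
u'[\partial_u,D_u]=[\partial,D]_u\quad(D\in\Theta),\qquad 
[D_u,\tilde D_u]=[D,\tilde D]_u\quad(D,\tilde D\in\mathfrak g).\tag{7}
$$
In each, the two sides differ by a multiple of $\partial$ and both annihilate $u$, so they are equal.

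Since $D_{u_l}A_l(u_l)=0$, the first identity gives $\partial\,\sigma_l(D)=\sigma_l([\partial,D])$. Therefore $\mathfrak g$ consists of those $D$ for which $\sigma(D)$ is constant, and $\sigma(\Theta)$ is stable under entrywise differentiation.

Take the reduced row echelon basis of $\sigma(\Theta)$. The derivative of a basis vector lies in $\sigma(\Theta)$ and vanishes at all pivot positions, so it is zero. Thus $\mathfrak g$ spans $\Theta$. The second identity in (7) shows that each $\sigma_l$ preserves brackets. This proves (i).

A constant vector in the $K$-span of constant vectors lies in their $\mathbb C$-span. This proves (ii).

The Lie algebra of $G_l$ consists of the derivations of $\mathbb C(u_l,Y_l)$ over $\mathbb C(u_l)$ that commute with $\partial_{u_l}$ [12, Prop. 1.27]. By (7), each $D_{u_l}$ with $D\in\mathfrak g$ restricts to such a derivation. Conversely, such a derivation extends to $K$, and (ii) applies. $\square$

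By (i), an element of $K$ annihilated by all $D_u$ with $D\in\mathfrak g$ is algebraic over $\mathbb C(u)$.

Note that $\sigma_0$ is the natural action of $\mathfrak g$ on $S$. To prove that $g\in S$ has no closed form, it suffices to show that $\mathfrak kg\ne0$ for every system (3). The next lemma will let us disregard transcendental arguments $u_l$. Let
$$
J=\{l\ge0: u_l\text{ is algebraic over }\mathbb C(x)\}.
$$

**Lemma 4 (Common modules force algebraic arguments).** *If a module on which $\mathfrak g$ acts nontrivially is a subquotient of both $\operatorname{End}\sigma_0$ and $\operatorname{End}\sigma_l$, then $l\in J$.*

*Proof.* Say that a matrix representation $\lambda$ of $\mathfrak g$ is *realized at $u$* if some invertible matrix $Z$ over $K$ satisfies $D_uZ=Z\lambda(D)$ for all $D\in\mathfrak g$.

This property does not depend on the basis. It passes to tensor products by Kronecker products, and to duals by inverse transposes. It passes to submodules: take the corresponding columns of $Z$ and select a maximal independent set of their rows. Hence it passes to quotients as well. The common module $\lambda$ is therefore realized at $x$ by a matrix $Y$, and at $u=u_l$ by a matrix $Z$.

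By (7), every $D_u$ with $D\in\mathfrak g$ annihilates $B=(\partial_uZ)Z^{-1}$. So $B$ is algebraic over $\mathbb C(u)$. We have $DZ=Z\lambda(D)+(Du)BZ$ and $DY=Y\lambda(D)$. Hence $X=ZY^{-1}$ satisfies
$$
DX=(Du)BX\tag{8}
$$
for all $D\in\mathfrak g$, and by linearity for all $D\in\Theta$. In particular, every derivation over $\mathbb C(x,u)$ annihilates $X$, so $X$ is algebraic over $\mathbb C(x,u)$.

Suppose that $x$ and $u$ are algebraically independent. Then $X$ can be viewed as an invertible matrix of algebraic functions of two independent variables. Choosing $D$ with $Du=1$ in (8) gives $\partial X/\partial u=B(u)X$.

Fix a generic value of the first variable. We obtain an algebraic fundamental matrix of the system with coefficient matrix $B(u)$. All solutions of that system, including $Z$, are then algebraic over $\mathbb C(u)$. Hence $D_uZ=0$ and $\lambda=0$, a contradiction. $\square$

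For algebraic arguments, we can compare exponential growth at infinity.

**Lemma 5 (Exponential rates).** *Each $\sigma_l$ with $l\ge1$ has a filtration with semisimple quotients, called its layers, and there is $\theta\in\mathfrak g$, such that the following hold.*

*(i) The eigenvalues of $\theta$ on $S$ are $b_1,\dots,b_n$, and $\theta y_i=b_iy_i$ for even nodes.*

*(ii) For $l\in J\setminus\{0\}$, all nonzero eigenvalues of $\sigma_l(\theta)$ have the same modulus, and they all occur in a single layer.*

*Proof.* Factor the operator in (2) into irreducible factors over $\mathbb C(z)$. The kernels of the successive right factors filter its solution space. The layers are isomorphic to the solution spaces of the factors, so they are irreducible under $G_l$. By Clifford's theorem they are semisimple under the identity component of $G_l$, and hence under $\mathfrak g$ by Lemma 3(iii).

We now use the formal theory at infinity [12, Sec. 3.2]. Let $\mathcal P$ be the field of formal Puiseux series in $1/x$. Every linear system over $\mathcal P$ has a fundamental matrix over
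$$
\mathcal R=\bigoplus_\psi\mathcal P[\{x^a\}_{a\in\mathbb C},\log x]\,e^{\psi},
$$
where $\psi$ runs through the polynomials without constant term in a root of $x$. This ring is a domain, and its fraction field has constants $\mathbb C$. The $\psi$ occurring in the solutions are the *exponential parts* of the system.

On the summand indexed by $\psi$, multiply by minus the coefficient of $x$ in $\psi$. This defines a derivation of $\mathcal R$ over $\mathcal P$ that commutes with $\partial$.

Embed $\mathbb C(u_l:l\in J)$ into $\mathcal P$ over $\mathbb C(x)$. By uniqueness of Picard–Vessiot extensions, this extends to a differential embedding of $\mathbb C(u_l,Y_l:l\in J)$ into the fraction field of $\mathcal R$. Our derivation maps solutions to solutions. It therefore restricts to this subfield and multiplies each $Y_l$, $l\in J$, on the right by a constant matrix. Extend it to $K$ and apply Lemma 3(ii) to obtain $\theta$.

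By construction, the eigenvalues of $\theta$ on these solution spaces are minus the coefficients of $x$ in the exponential parts. For $\mathcal L$, the exponential parts are $-b_ix$ by (6). For an even node, $y_i$ is determined up to a constant by its rational logarithmic derivative. Its image in $\mathcal R$ is thus again a polynomial times $e^{-b_ix}$. This proves (i).

For (ii), let $\nu=\deg P-\deg Q$. If $\nu=0$, equation (2) is Fuchsian. If $\nu>0$, its only irregular point is $\infty$, where its nonzero exponential parts are
$$
\omega cz^{1/\nu},\qquad \omega^\nu=1,
$$
each occurring once, for some $c\ne0$ [13, Ch. 3]. They form one orbit under conjugation of $z^{1/\nu}$, so they all belong to one irreducible factor. The other factors are Fuchsian.

Now substitute $z=u_l(x)$. If $\nu=0$, or if the Puiseux series $u_l$ has no pole at infinity, all exponential parts vanish. Otherwise only the distinguished factor has nonzero exponential parts. Their coefficients of $x$ are those of $\omega cu_l^{1/\nu}$, and these have equal moduli. $\square$

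### C. A Criterion for Closed Forms

Assume $k\ge2$ until Proposition 2. For an even node, $y_i'/y_i$ is rational, so $\mathbb Cy_i$ is a $\mathfrak g$-submodule of $S$. Put $V=S/E$. By Lemma 5, the eigenvalues of $\theta$ on $V$ are the odd nodes. The monodromy $T$ lies in $G_0$, so it normalizes $\sigma_0(\mathfrak g)$.

**Lemma 6 (Submodules of $S$).** *Every proper $\mathfrak g$-submodule of $S$ is contained in $E$. In particular, $V$ is irreducible.*

*Proof.* We first show that every nonzero submodule $W$ is spanned by some of the $y_i$.

Two flags in a vector space have a common adapted basis. So $W$ has a basis $g_1,\dots,g_t$ with the following property. If $p_a\le q_a$ are the smallest and largest indices of the $y_i$ occurring in $g_a$, then the $p_a$ are distinct and the $q_a$ are distinct.

Let $w$ be the Wronskian of this basis. For $D\in\mathfrak g$ we have $Dw=\operatorname{tr}(D|_W)\,w$. Thus $\mathfrak g$ annihilates $w'/w$, which is therefore an algebraic function.

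On the positive axis the smallest node dominates in (6). On the ray $\arg x=-2\pi/3$ the largest node dominates. Vandermonde's determinant shows that $w'/w$ tends to $-\sum_ab_{p_a}$ on the first ray and to $-\sum_ab_{q_a}$ on the second. A branch of an algebraic function has the same limit along all rays of a sector. Hence $p_a=q_a$ for every $a$, as claimed.

If $W\not\subset E$, then $W$ contains $y_i$ for some odd node. The submodule $TW$ contains $y_i\pm2v$, all of whose coordinates are nonzero. Since $TW$ is spanned by basis vectors, $TW=S$. Hence $W=S$. $\square$

Since $V$ is irreducible, the image of $\mathfrak g$ in $\mathfrak{gl}(V)$ is $\mathfrak s$ or $\mathfrak s\oplus\mathbb C\,\mathrm{id}$, where $\mathfrak s$ is semisimple and irreducible. We use the following theorem of Kazhdan–Margulis, Gabber and Beukers–Heckman [13, Thm. 1.4].

> Let an irreducible semisimple subalgebra of $\mathfrak{gl}(V)$ be normalized by an invertible map $T$ with $\operatorname{rank}(T-\mathrm{id})=1$. Then it is $\mathfrak{sl}(V)$, $\mathfrak{sp}(V)$ or $\mathfrak{so}(V)$. If $\det T=1$, it is $\mathfrak{sl}(V)$ or $\mathfrak{sp}(V)$.

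By Lemma 1, $T-\mathrm{id}$ has rank one on $V$, and $\det T=1$ when $k$ is even. Consequently,
$$
\mathfrak s\in\{\mathfrak{sl}_k,\mathfrak{sp}_k\}\ \text{ for even }k,\qquad 
\mathfrak s\in\{\mathfrak{sl}_k,\mathfrak{so}_k\}\ \text{ for odd }k.\tag{9}
$$
In all cases $\mathfrak s$ is simple. Let $\pi:\mathfrak g\to\mathfrak s$ be the surjection given by the traceless part of the action on $V$.

**Proposition 1 (Action of $\mathfrak k$).**

*(i) Suppose that $k\ge4$, or that $k=3$ and the odd nodes are not equally spaced. Then the image of $\mathfrak k$ in $\mathfrak{gl}(V)$ contains $\mathfrak s$.*

*(ii) Let $b_i$ be an even node. Unless $k=2$ and $b_i$ is the midpoint of the two odd nodes, $y_i\in\mathfrak kg$ for every $g\in S\setminus E$.*

*Proof of (i).* We first check that
$$
\operatorname{ad}\pi(\theta)\text{ has at least three distinct positive eigenvalues on }\mathfrak s.\tag{10}
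$$
For $\mathfrak{sl}_k$, all differences of odd nodes are eigenvalues, and (10) follows from the hypothesis. In the other cases the spectrum of $\pi(\theta)$ is symmetric about $0$. The hypothesis then forces $k\ge4$, so $\pi(\theta)$ has eigenvalues $a_1>a_2>0$. For $\mathfrak{sp}_k$ we obtain $2a_2<a_1+a_2<2a_1$. For $\mathfrak{so}_k$ with odd $k$ we obtain $a_2<a_1<a_1+a_2$.

It suffices to prove $\pi(\mathfrak k)=\mathfrak s$, because then $[\mathfrak k,\mathfrak k]$ acts on $V$ as $\mathfrak s$. Suppose this fails. By simplicity, $\pi(\mathfrak k)=0$.

Consider the kernels $\mathfrak k_H$ of all composition factors $H$ of the $\sigma_l$, $l\ge1$. If two ideals map onto $\mathfrak s$, then so does their bracket, and hence their intersection. So if every $\mathfrak k_H$ mapped onto $\mathfrak s$, every term of the derived series of $\bigcap_H\mathfrak k_H$ would too. But this intersection acts by strictly triangular matrices in each $\sigma_l$, $l\ge1$, so some term lies in $\mathfrak k$.

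It follows that $\pi(\mathfrak k_H)=0$ for a composition factor $H$ of some $\sigma_l$. The algebra $\mathfrak g/\mathfrak k_H\subset\operatorname{End}H$ is reductive and has $\mathfrak s$ as a quotient, so it splits as $\mathfrak s\oplus\mathfrak h$. The adjoint module $\mathfrak s$ occurs in both $\operatorname{End}H$ and $\operatorname{End}V$. Lemma 4 gives $l\in J$.

Let $H'\subset H$ be an eigenspace of the $\mathfrak h$-component of $\theta$. It is stable under $\mathfrak s$. The $\mathfrak s$-invariants of $H$ form a proper submodule and so vanish. Therefore $\mathfrak s$ acts faithfully on $H'$.

The eigenvalues of $\pi(\theta)$ on $H'$ are real, because weights are rational combinations of roots. By Lemma 5(ii), a translate of this set of eigenvalues lies in the union of $\{0\}$ and a circle centered at $0$. A line meets such a union in at most two points, or in three equally spaced points. Hence the differences of these eigenvalues take at most two positive values. Since $\mathfrak s\subset\operatorname{End}H'$, this contradicts (10).

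*Proof of (ii).* Put $\mathfrak r=[\mathfrak g,\operatorname{rad}\mathfrak g]$. We use three standard facts [14, Ch. I, §§5–6]:

- $\mathfrak r$ annihilates every semisimple module;
- $\mathfrak g/\mathfrak r$ is reductive;
- a module of a reductive algebra is semisimple if the center acts diagonalizably.

Since $E$ and $V$ are semisimple,
$$
\sigma_0(\mathfrak r)\subset\operatorname{Hom}(V,E)=\bigoplus_{b_i\text{ even}}N_i,\qquad N_i=\operatorname{Hom}(V,\mathbb Cy_i).
$$
Each $N_i$ is irreducible. The eigenvalues of $\theta$ on $N_i$ are the nonzero numbers $b_i-b_j$, where $b_j$ runs through the odd nodes. So the $N_i$ are pairwise non-isomorphic, and every submodule of their sum is a sum of some of them.

We claim that $N_i\subset\sigma_0(\mathfrak r)$. Otherwise $\mathfrak r$ annihilates $S/E_i$, where $E_i$ is spanned by the $y_j$ of the other even nodes. The center of $\mathfrak g/\mathfrak r$ commutes with $\theta$, whose eigenvalues on $S/E_i$ are simple. So the center acts diagonalizably, and $S/E_i$ is semisimple. A complement of $\mathbb Cy_i$ then lifts to a proper submodule of $S$ that is not contained in $E$. This contradicts Lemma 6.

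If $N_i\subset\sigma_0(\mathfrak r\cap\mathfrak k)$, then $y_i\in\mathfrak kg$ for every $g\notin E$, and we are done. If not, $N_i$ is a quotient of $\mathfrak r/(\mathfrak r\cap\mathfrak k)$, which embeds in $\bigoplus_{l\ge1}\sigma_l(\mathfrak r)$.

As $\mathfrak r$ annihilates every layer, $N_i$ is then a composition factor of $\operatorname{Hom}(H_1,H_2)$ for two *different* layers $H_1,H_2$ of some $\sigma_l$. Lemma 4 gives $l\in J$. By Lemma 5(ii), $\theta$ has only the eigenvalue $0$ on one of these layers. Its nonzero eigenvalues on $\operatorname{Hom}(H_1,H_2)$ therefore have equal moduli.

Thus $|b_i-b_j|$ is the same for all odd nodes $b_j$. This forces $k=2$, with $b_i$ the midpoint. $\square$

**Proposition 2 (Criterion).** *A function $g\in S\setminus E$ has a closed form if and only if the configuration is exceptional.*

*Proof.* Sufficiency is Lemma 2. Conversely, take a system (3) with $u_1=g$. Then $\mathfrak kg=0$ by Lemma 3(i). We may assume $k\ge2$.

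The algebra $\mathfrak s$ annihilates no nonzero vector of $V$. So Proposition 1(i) shows that $k=2$, or that $k=3$ with equally spaced odd nodes. By Proposition 1(ii), there is no even node, except possibly the midpoint when $k=2$. These configurations satisfy (b) or (c). $\square$

## III. Proofs of Main Results

### A. Proof of Theorem 1

The law of (1) is symmetric, so we consider $x>0$. Its moment generating function is $\prod_i(1-\varrho_i^2s^2)^{-1/2}$. The nodes for $f$ are the numbers $\pm1/\varrho_i$, so $n=2d$ and $k=2m$. The function $1-F$ has the additional even node $0$.

In both cases the configuration is exceptional exactly when $m=0$ or $d=1$, and then Lemma 2 applies. In all other cases there is a positive odd node. The function (5) then lies outside $E$, and Proposition 2 applies. The assertion about $F^{-1}$ follows from stability under inversion. $\blacksquare$

### B. Proof of Theorem 2

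Let $g$ be $f$ or $1-F$ on $x>0$. Since $m\ge1$, we have $g\in S\setminus E$.

*Lower bounds.* Suppose that $g,\dots,g^{(\ell)}$ satisfy a nontrivial polynomial equation with closed-form coefficients. Choose (3) so that $K_1$ contains these coefficients, and take a relation over $K_1$ of least total degree. By minimality, some partial derivative of this polynomial does not vanish at $(g,\dots,g^{(\ell)})$.

Apply $D\in\mathfrak k$ to the relation. Since $D$ annihilates $K_1$ and commutes with $\partial$, we obtain a nontrivial homogeneous linear differential equation of order at most $\ell$ for $Dg$. This equation does not depend on $D$. Hence
$$
\ell\ge\dim_{\mathbb C}\mathfrak kg .
$$

If $m=1$, the midpoint of the odd nodes is $0$. Proposition 1(ii) applies to the $2d-2$ nonzero even nodes and gives $\ell\ge2d-2$.

If $m\ge2$, Proposition 1(ii) gives $E\subset\mathfrak kg$. By (9), $\mathfrak s$ is $\mathfrak{sl}_{2m}$ or $\mathfrak{sp}_{2m}$, so $\mathfrak s\bar g=V$ for every nonzero $\bar g\in V$. Proposition 1(i) now yields $\mathfrak kg=S$. Thus $\ell\ge2d$ for $f$, and $\ell\ge2d+1$ for $F$.

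*Upper bounds.* For $m\ge2$, the equation $\mathcal Lg=0$ attains these bounds. This proves (ii).

For $m=1$, let
$$
\mathcal B=\prod(1-\varrho^2\partial^2)^{\mu/2},
$$
where the product runs over the distinct correlations $\varrho$ of even multiplicity $\mu$. Applying $\mathcal B$ to (5) cancels the corresponding factors of $\varphi$. Hence $\mathcal Bg=g_0$, where $g_0$ is the PDF or tail function for the remaining equal correlations. It has a closed form by Theorem 1. Variation of constants then expresses $g$ through integrals of closed forms.

For the nodes other than the $2d-2$ cancelled ones, the functions $\mathcal By_i$ are linearly independent by (6). So the greatest common right divisor $\mathcal G$ of $\mathcal L$ and $\mathcal B$ in $\mathbb C(x)[\partial]$ has order $\dim(S\cap\ker\mathcal B)\le2d-2$. The Euclidean algorithm gives $\mathcal G=\mathcal U\mathcal L+\mathcal W\mathcal B$ for some operators $\mathcal U,\mathcal W$. Then $\mathcal Gg=\mathcal Wg_0$, and the right side has a closed form. This proves (i).

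*Part (iii).* After enlarging the fields, we have a tower $K_1=L_0\subset\dots\subset L_t$. Each step is finite, or is a Picard–Vessiot extension for an equation of order less than $2m$.

Let $\mathfrak a_j\subset\sigma_0(\mathfrak g)$ be the Lie algebra of the Galois group of $L_j(Y_0)$ over $L_j$. Regard $\pi$ as defined on $\sigma_0(\mathfrak g)$. Since $\mathfrak a_0\supset\sigma_0(\mathfrak k)$, Proposition 1(i) gives $\pi(\mathfrak a_0)=\mathfrak s$.

A finite step does not change $\mathfrak a_j$. For a Picard–Vessiot step, apply the Galois correspondence to $L_j(Y_0)\cap L_{j+1}$. It shows that $\mathfrak a_{j+1}$ is an ideal of $\mathfrak a_j$, and that $\mathfrak a_j/\mathfrak a_{j+1}$ is a quotient of a subalgebra of $\mathfrak{gl}_{2m-1}$.

The algebra $\mathfrak s$ has no nontrivial module of dimension less than $2m$. By Levi's theorem, it is therefore not a quotient of such a subalgebra. Since $\mathfrak s$ is simple, induction gives $\pi(\mathfrak a_t)=\mathfrak s$. So $[\mathfrak a_t,\mathfrak a_t]$ acts on $V$ as $\mathfrak s$ and does not annihilate $g$. Hence $g\notin L_t$. $\blacksquare$

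### C. Proof of Theorem 3

On the positive half-line, apply Lemma 2 and Proposition 2 to (5). On the negative half-line, do the same for $-\zeta$. A non-exceptional configuration has an odd node on at least one half-line. This proves the assertions about the PDF.

For the CDF, add the even node $0$. The enlarged configuration is exceptional if at most one node is odd. Otherwise it has at least three nodes, and it is exceptional exactly when it consists of two odd nodes and their midpoint $0$. $\blacksquare$

### D. Proof of Corollary 1

Put $g(x)=Q_1(a\sqrt x,b\sqrt x)$ and $w(x)=e^{-(a^2+b^2)x/2}\,\mathrm I_0(abx)$, where $\mathrm I_\nu$ is the modified Bessel function of the first kind. The partial derivatives of the Marcum function [16] are
$$
\partial_\alpha Q_1(\alpha,\beta)=\beta e^{-(\alpha^2+\beta^2)/2}\,\mathrm I_1(\alpha\beta),\qquad 
\partial_\beta Q_1(\alpha,\beta)=-\beta e^{-(\alpha^2+\beta^2)/2}\,\mathrm I_0(\alpha\beta).
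$$
They give $(2g-w)'=\tfrac12(a^2-b^2)\,w$. If $a=b$, then $2g-w$ is constant, and $g$ has a closed form.

If $a\ne b$, then $w$ is a multiple of the PDF of (4) with $\mu_1=\mu_2=1$ and the positive nodes $(a\mp b)^2/2$. By Theorem 3, its primitives have no closed form. Hence $g$ has none. Substituting $x=t^2$ completes the proof. $\blacksquare$

## IV. Summary of Contributions

We classified the Gaussian pairs whose information density has a PDF or CDF expressible through finitely many univariate hypergeometric functions, allowing composition and inversion. The only such pairs are those with equal canonical correlations and those with even multiplicities throughout. For all other pairs, the series of [1] cannot be summed within this class. For these pairs we determined the least order of an algebraic differential equation with closed-form coefficients. The same criterion settles the corresponding existence question for all central Gaussian quadratic forms and for the first-order Marcum function along rays.
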